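# Nonparametric Regression When the Error Covariance Depends on the Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a random design, long-range dependent errors that are independent of the design add only a parametric term $n^{-\gamma}$ to the minimax risk, whatever the function class. We ask what happens if the covariances still decay at rate $\gamma$ in the lag but may depend arbitrarily on the design. We show that for every uniformly bounded class the added term is at most $\sqrt{M}\,n^{-\gamma}$, where $M$ is the metric entropy, and that the square root cannot be improved. For entropy of order $\epsilon^{-1/s}$, the worst minimax rate is exactly $n^{-2s/(2s+1)}+n^{-4s\gamma/(4s+1)}$. Entropy no longer determines the rate: two isometric classes can have different exponents. If the decay is imposed on the predictability of the errors instead of their covariances, the added term is again $n^{-\gamma}$ for every class.

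*Key words and phrases.* Contraction principle, design-dependent covariance, long-range dependence, metric entropy, minimax rate.

## 1 Introduction

### 1.1 Problem of interest

Consider the model
$$Y_i=u(X_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1}$$
where the $X_i$ are i.i.d. with a known density $h$ and $u$ lies in a class $\mathcal U$. Given $X^n=(X_1,\dots,X_n)$, the errors are jointly normal with mean zero and covariance matrix $\Omega=\Omega_n(X^n)$.

Yang (2001) determined the minimax risk for estimating $u$ when $\Omega$ does not vary with $X^n$. For stationary long-range dependent errors with correlations of order $j^{-\gamma}$ at lag $j$, $0<\gamma<1$, it is of order
$$\epsilon_n^2+n^{-\gamma}, \tag{2}$$
where $\epsilon_n^2$ is the rate under i.i.d. errors. One term involves only the class and the other only the dependence. He remarked that this separation might be lost without independence.

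We keep the decay in the lag and drop the independence. Does long memory still cost only one parameter? If not, how much can it cost?

### 1.2 Some background

With an equally spaced design and smoothness $s$, long memory gives the rate $n^{-2s\gamma/(2s+\gamma)}$ (Hall and Hart (1990), Wang (1996), Johnstone and Silverman (1997)). For random designs, Efromovich (1999) obtained (2) for Hölder classes. Kulik and Raimondo (2009) extended it, up to logarithms, to Besov classes and errors $\sigma(X_i)\xi_i$ with $(\xi_i)$ independent of the design.

The closest work is that of Caron Parte, Dedecker and Michel (2026), who use the conditional covariance bound (3) below. For piecewise polynomials on $m$ intervals and an arbitrary design, they obtain a variance term $(m/n)^\gamma$. Their sharper bound $m/n+n^{-\gamma}$ is for regressograms with errors independent of the design.

For general classes, the multiplier inequalities of Mendelson (2016) assume i.i.d. pairs, and those of Han and Wellner (2019) assume multipliers independent of the design. Deb and Mukherjee (2024) allow long-range dependence under mixing conditions, which are not implied by our assumptions.

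### 1.3 A summary of the findings

1. If the conditional covariances decay at rate $\gamma$, dependence adds at most $\sqrt M\,n^{-\gamma}$ to the risk. The covariance need not be known.

2. This is sharp for every entropy exponent and every $\gamma$, even when the covariance is known and $u$ is only wanted up to a constant.

3. The loss occurs for familiar classes. A weighted $\ell_p$ body in the cosine basis has three regimes, while the same body in the Haar basis obeys (2), both up to logarithms.

4. If the variances of the conditional forecasts decay at rate $\gamma$, then (2) holds for all the classes considered by Yang.

Section 2 gives the definitions and Section 3 the results. Section 4 proves the maximal inequality behind the upper bounds. Section 5 contains the remaining proofs.

## 2 Dependence conditions, risks and metric entropy

### 2.1 Two conditions on the memory

Fix $0<\gamma<1$. Let $\mathcal C_\gamma$ be the set of measurable covariance functions $\Omega$ such that
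$$|\mathrm{Cov}(\varepsilon_i,\varepsilon_j\mid X^n)|\le(1+|i-j|)^{-\gamma}\quad\text{for all }i,j. \tag{3}$$
Let $\mathcal P_\gamma$ be the set of those such that
$$\mathrm{Var}\big(E[\varepsilon_i\mid X^n,\varepsilon_1,\dots,\varepsilon_j]\,\big|\,X^n\big)\le(1+i-j)^{-\gamma}\quad\text{for all }j\le i. \tag{4}$$

For example, let $\varepsilon_i=\sum_{m\ge0}a_{im}(X^n)\xi_{i-m}$, with $\xi$ Gaussian white noise independent of the design and $|a_{im}|\le c(1+m)^{-(1+\gamma)/2}$. Both conditions hold if $c$ is small enough.

### 2.2 Risks

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(h)$. For a known $\Omega$, put
$$R(\mathcal U;\Omega;n)=\inf_{\hat u}\sup_{u\in\mathcal U}E\|\hat u-u\|^2 .$$
Let $R_0(\mathcal U;\Omega;n)$ and $r_n$ be the corresponding risks for estimating $u-Eu(X_1)$ and $Eu(X_1)$. Centering an estimator shows that $R_0\le R$. For a family $\mathcal O$ of covariance functions, put
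$$\underline R(\mathcal U;\mathcal O;n)=\sup_{\Omega\in\mathcal O}R(\mathcal U;\Omega;n),\qquad 
\overline R(\mathcal U;\mathcal O;n)=\inf_{\hat u}\sup_{\Omega\in\mathcal O}\sup_{u\in\mathcal U}E\|\hat u-u\|^2 .$$
The covariance is known in the first and unknown in the second, so $\underline R\le\overline R$.

### 2.3 Metric entropy

Let $M_2(\epsilon)$ be the logarithm of the largest size of an $\epsilon$-separated subset of $\mathcal U$. Such a largest subset is also an $\epsilon$-net. We write $a_n\preceq b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if this holds in both directions.

The class is *rich* if $M_2$ has the order of a nonincreasing function $M(\cdot)$ with $\liminf_{\epsilon\to0}M(\tau\epsilon)/M(\epsilon)>1$ for some $0<\tau<1$. In that case $\epsilon_n$ is defined by $M(\epsilon_n)\asymp n\epsilon_n^2$.

## 3 Main results

We use the following assumptions from Yang (2001).

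**Assumption A1:** $\sup_{u\in\mathcal U}\|u\|_\infty\le L<\infty$.

**Assumption A2:** $\mathcal U$ is rich.

**Assumption A3:** The means $Eu(X_1)$, $u\in\mathcal U$, cover a nondegenerate interval, and each of them belongs to $\mathcal U$ as a constant function.

Under A1–A3 and i.i.d. normal errors, $R\asymp R_0\asymp\epsilon_n^2$ (Yang (2001), Theorem 1; see also Yang and Barron (1999)).

### 3.1 Rates under decay of the covariances

**Theorem 1:** *Assume A1. Let $\epsilon>0$ and $M\ge\max(1,M_2(\epsilon))$. If $\gamma=1/2$, assume also that $M\le n/\log^5(2n)$. Then*
$$\overline R(\mathcal U;\mathcal C_\gamma;n)\le C\Big(\epsilon^2+\frac Mn+\frac{\sqrt M}{n^{\gamma}}\Big), \tag{5}$$
*where $C$ depends only on $L$ and $\gamma$. In particular, if $M_2(\epsilon)\preceq\epsilon^{-1/s}$, then*
$$\overline R(\mathcal U;\mathcal C_\gamma;n)\preceq n^{-2s/(2s+1)}+n^{-4s\gamma/(4s+1)}. \tag{6}$$

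**Theorem 2:** *Let $s>0$, $0<\gamma<1$, and let the design be uniform on $[0,1]$. There are a convex class satisfying A1–A3 with $M_2(\epsilon)\asymp\epsilon^{-1/s}$, and a single error sequence satisfying (3) for every $n$, such that*
$$R(\mathcal U;\Omega;n)\asymp R_0(\mathcal U;\Omega;n)\asymp n^{-2s/(2s+1)}+n^{-4s\gamma/(4s+1)},\qquad r_n\preceq n^{-\gamma}.$$
*The errors have a white noise component, and $\varepsilon_i$ depends on the design only through $X_1,\dots,X_i$.*

**Remarks:** 1. The i.i.d. rate therefore survives for all classes with entropy exponent $1/s$ exactly when $\gamma\ge(4s+1)/(4s+2)$. Under independence the threshold is $4s/(4s+2)$. Below the new threshold, both of Yang's conclusions, $R_0\asymp\epsilon_n^2$ and $R\asymp\epsilon_n^2+r_n$, can fail.

2. To see where the square root comes from, consider a random function with $k$ independent coefficients of variance $\beta^2$. It hides a signal of squared norm $k\beta^2$. Yet cancellation may reduce its covariance at two distinct design points to $\sqrt k\,\beta^2$, and (3) limits only that quantity.

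3. For $\gamma<1/2$, the rate in Theorem 2 is slower even than the rate $n^{-2s\gamma/(2s+\gamma)}$ for smooth functions under an equally spaced design.

### 3.2 An example with two isometric classes

Let the design be uniform on $[0,1]$. For an orthonormal basis $(\phi_j)_{j\ge1}$, $a>0$ and $0<p\le2$, put
$$\mathcal U=\Big\{\sum_j\theta_j\phi_j:\ \sum_j(j^a|\theta_j|)^p\le1\Big\},\qquad b=\frac1p-\frac12,\qquad s=a+b .$$
Write $\mathcal U_{\cos}$ when $\phi_1=1$ and $\phi_j(x)=\sqrt2\cos(\pi(j-1)x)$ for $j\ge2$. Write $\mathcal U_{\rm Haar}$ for the Haar basis in its usual order.

**Theorem 3:** *1. If $s>1/2$, then*
$$\frac{n^{-\nu}}{\sqrt{\log n}}\preceq\underline R(\mathcal U_{\cos};\mathcal C_\gamma;n)\le\overline R(\mathcal U_{\cos};\mathcal C_\gamma;n)\preceq n^{-\nu}\log n,$$
*where*
$$\nu=\min\Big\{\frac{2s}{2s+1},\ \gamma,\ \frac{2a+4b\gamma}{2a+4b+1}\Big\}. \tag{7}$$

*2. If $a>1/2$ and $\nu_0=\min\{2s/(2s+1),\gamma\}$, then*
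$$n^{-\nu_0}\preceq\underline R(\mathcal U_{\rm Haar};\mathcal C_\gamma;n)\le\overline R(\mathcal U_{\rm Haar};\mathcal C_\gamma;n)\preceq n^{-\nu_0}\log^3n .$$

For $p<2$, the third entry in (7) is strictly the smallest exactly when
$$\frac{2a}{2a+1}<\gamma<\frac{4s+1}{4s+2}.$$
For instance, with $a=p=1$ and $\gamma=3/4$, the exponent is $7/10$ for the cosine class and $3/4$ for the Haar class. The two classes are isometric in $L_2$, so no metric quantity, global or local, determines the rate under (3).

Hölder classes behave like the Haar class. Lemma 5, applied to piecewise polynomials, gives the bound (2) for them under (3), with no logarithm.

### 3.3 Rates under decay of the forecasts

**Theorem 4:** *Assume A1. For $\epsilon>0$ and $M\ge\max(1,M_2(\epsilon))$,*
$$\overline R(\mathcal U;\mathcal P_\gamma;n)\le C(\epsilon^2+M/n+n^{-\gamma}),$$
*where $C$ depends only on $L$ and $\gamma$. Under A1–A3,*
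$$\underline R(\mathcal U;\mathcal P_\gamma;n)\asymp\overline R(\mathcal U;\mathcal P_\gamma;n)\asymp\epsilon_n^2+n^{-\gamma}.$$

Thus (2) requires neither independence from the design nor knowledge of the covariance, provided memory is measured by (4).

## 4 A key proposition and its derivation

### 4.1 A maximal inequality

Let $\mathcal F$ be a finite set of functions with $|f|\le1$, and let $M\ge\max(1,\log|\mathcal F|)$. For a random vector $e$ jointly distributed with $X^n$, put
$$\Psi_\kappa(e)=E\max_{f\in\mathcal F}\Big\{\sum_{i=1}^ne_if(X_i)-\kappa\big(n\|f\|^2+M\big)\Big\}.$$
This is a version of the offset complexity of Liang, Rakhlin and Sridharan (2015). Let $S(e)$ be the least $B\ge0$ such that $\Psi_\kappa(e)\le B^2/\kappa$ for all $\kappa>0$.

**Proposition 1:** *There is a constant $C$, depending only on $\gamma$, with the following properties.*

*1. If $\Omega\in\mathcal P_\gamma$, then $S(\varepsilon)^2\le C(M+n^{1-\gamma})$.*

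*2. If $\Omega\in\mathcal C_\gamma$, and either $\gamma>1/2$ or $M\le n/\log^5(2n)$, then $S(\varepsilon)^2\le C(M+\sqrt M\,n^{1-\gamma})$.*

### 4.2 Proof of Proposition 1

If the errors are dependent over a range $D$, a spectral radius bound multiplies the entropy by $D$. Steps 1 and 2 show that, apart from a factor $\log D$, the range is only added to the entropy. Steps 3 and 4 sum over dyadic ranges.

Inequalities between symmetric matrices are in the nonnegative definite order. Throughout, $\eta_i$ and $w_c$ are independent random signs, independent of everything else.

We use three properties of $S$. First, $S(te)=tS(e)$ for $t>0$. Second, $S(e+e')\le S(e)+S(e')$. This follows from $\Psi_{\kappa+\kappa'}(e+e')\le\Psi_\kappa(e)+\Psi_{\kappa'}(e')$ on optimizing over $\kappa,\kappa'$ with a given sum. Third, if $e$ and $e'$ are conditionally centered normal and $\mathrm{Cov}(e\mid X^n)\le\mathrm{Cov}(e'\mid X^n)$, then $S(e)\le S(e')$ by Jensen's inequality.

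**Step 1 (multipliers chosen after seeing the design).** Fix a partition of $\{1,\dots,n\}$ into blocks of size at most $D$, and let $c(i)$ be the block containing $i$. Fix $t_1,\dots,t_n\ge0$ and $\kappa>0$, put $\tau=D/(4\kappa n)$, and define
$$G_t(x^n)=\sup_{|y_i|\le t_i}\Big[E_w\max_{f}\Big\{\sum_iw_{c(i)}y_if(x_i)-\kappa(2n\|f\|^2+M)\Big\}-\tau\sum_iy_i^2\Big].$$
We claim that
$$EG_t(X^n)\le E\max_f\Big\{2\sum_i\eta_it_if(X_i)-\kappa(n\|f\|^2+M)\Big\}. \tag{8}$$

Call a map $\rho:w\mapsto f_w\in\mathcal F$ a *rule*. The set of rules is finite and does not depend on the design. For a rule, put
$$g_c=E_w[w_cf_w],\qquad v=E_w\|f_w\|^2 .$$
Bessel's inequality gives $\sum_c\|g_c\|^2\le v$.

An average over $w$ of maxima over $f$ is a maximum over rules. After this rewriting, the supremum over $y$ can be taken one coordinate at a time:
$$G_t(x^n)=\max_\rho\Big\{\sum_iH_i\big(g_{c(i)}(x_i)\big)-\kappa(2nv+M)\Big\},\qquad H_i(z)=\max_{|y|\le t_i}(yz-\tau y^2).$$
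The function $H_i$ is $t_i$-Lipschitz, and $H_i(z)\le z^2/(4\tau)=\kappa nz^2/D$. Hence, for every rule,
$$\sum_iEH_i\big(g_{c(i)}(X_i)\big)\le\kappa n\sum_c\|g_c\|^2\le\kappa nv .$$
We may therefore center the summands at the cost of $\kappa nv$. Symmetrization and contraction (Lemma 1) then give
$$EG_t(X^n)\le E\max_\rho\Big\{2\sum_i\eta_it_ig_{c(i)}(X_i)-\kappa(nv+M)\Big\}.$$
Passing back from rules to functions, the right side equals
$$E\max_f\Big\{2\sum_i\eta_iw_{c(i)}t_if(X_i)-\kappa(n\|f\|^2+M)\Big\}.$$
The products $\eta_iw_{c(i)}$ are again independent signs. This proves (8).

**Step 2 (banded Gaussian vectors).** Let $e=A(X^n)\xi$, where $\xi$ is standard normal in $R^n$ and independent of $X^n$. Suppose that $A_{ij}=0$ for $|i-j|\ge D$ and that all rows of $A$ have Euclidean norm at most $\sigma$. We claim that
$$S(e)^2\le C\sigma^2\big(M\log(2D)+D\big). \tag{9}$$

We may take $\sigma=1$. Divide the indices into consecutive intervals $J_1,J_2,\dots$ of length $D$, the last possibly shorter. The columns in $J_m$ affect only the rows in $J_{m-1}\cup J_m\cup J_{m+1}$. Grouping the columns by $m$ modulo 3 writes $e$ as a sum of three vectors. Each is conditionally independent across the blocks of a fixed partition into sets of size at most $3D$, and has conditional variances at most 1. It suffices to treat one of them, again called $e$.

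Put $\alpha=\sqrt{2\log(6D)}$. For every block and every $z\ge0$,
$$P\Big(\max_{i:\,c(i)=c}|e_i|>\alpha+z\ \Big|\ X^n\Big)\le e^{-z^2/2}.$$
Apply the randomized probability integral transform to each block maximum, conditionally on $X^n$. It produces variables $z_c$ that are conditionally i.i.d. with $P(z_c>z\mid X^n)=e^{-z^2/2}$ and satisfy
$$|e_i|\le t_i:=\alpha+z_{c(i)} .$$
The conditional law of $t$ does not involve $X^n$, so $t$ is independent of the design.

Multiplying the blocks of $e$ by the signs $w_c$ does not change the law of $(X^n,e)$. Taking $y=e$ in the definition of $G_t$, with block size $3D$, gives
$$\Psi_{2\kappa}(e)\le EG_t(X^n)+\frac{3D}{4\kappa n}E\sum_ie_i^2 .$$
Now condition on $t$ and apply (8) and Lemma 2. Since $\alpha\ge1$,
$$\Psi_{2\kappa}(e)\le\frac{5M\alpha^2E\cosh(1+z_1)+D}{\kappa}.$$
This proves (9). With $A=I$, it gives $S(\xi)^2\le CM$.

**Step 3 (decay of the forecasts).** For a matrix $A$ and $D=1,2,4,\dots\le n$, let $A^{(D)}$ keep the entries with $D\le1+|i-j|<2D$ and replace the others by zero. Sums over $D$ below run over these values.

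Conditionally on $X^n$, write $\varepsilon=A\xi$ in terms of its standardized innovations. Here $A$ is lower triangular, and has a zero column wherever an innovation vanishes. Condition (4) says that $\sum_{l\le j}A_{il}^2\le(1+i-j)^{-\gamma}$. So the rows of $A^{(D)}$ have squared norm at most $D^{-\gamma}$. By (9),
$$S(\varepsilon)\le C\sum_DD^{-\gamma/2}\Big(\sqrt{M\log(2D)}+\sqrt D\Big)\le C\big(\sqrt M+n^{(1-\gamma)/2}\big).$$
This proves the first conclusion.

**Step 4 (decay of the covariances).** Now we cut $\Omega$ itself into bands. These are symmetric but need not be nonnegative definite. However, $x\le\lambda+x^2/\lambda$ for real $x$ and $\lambda>0$. Thus, for any constants $\lambda_D>0$,
$$\Omega=\sum_D\Omega^{(D)}\le\sum_D\Big(\lambda_DI+\lambda_D^{-1}\big(\Omega^{(D)}\big)^2\Big).$$
The right side is the conditional covariance of
$$\sum_D\big(\lambda_D^{1/2}\zeta_D+\lambda_D^{-1/2}\Omega^{(D)}\xi_D\big),$$
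where the $\zeta_D$ and $\xi_D$ are independent standard normal vectors.

By (3), the rows of $\Omega^{(D)}$ have squared norm at most $2D^{1-2\gamma}$. Put $W_D=D^{1-2\gamma}(M\log(2D)+D)$. Then (9) gives
$$S(\varepsilon)\le C\sum_D\Big(\sqrt{\lambda_DM}+\sqrt{W_D/\lambda_D}\Big).$$
With $\lambda_D=\sqrt{W_D/M}$, this becomes
$$S(\varepsilon)\le C\sqrt M\sum_DD^{1/4-\gamma/2}\log^{1/4}(2D)+CM^{1/4}\sum_DD^{(1-\gamma)/2}.$$
The second term is at most $CM^{1/4}n^{(1-\gamma)/2}$. If $\gamma>1/2$, the first is at most $C\sqrt M$. If $\gamma\le1/2$, it is at most $C\sqrt M\,n^{1/4-\gamma/2}\log^{5/4}(2n)$, which is at most $CM^{1/4}n^{(1-\gamma)/2}$ when $M\le n/\log^5(2n)$. This proves the second conclusion. ∎

## 5 Proofs of the main results

For a kernel $K$, write $K[X]$ for the matrix $(K(X_i,X_j))_{i,j\le n}$.

**Proof of Theorem 1:** If $\gamma<1/2$ and $M>n/\log^5(2n)$, then $\sqrt M\,n^{-\gamma}$ is bounded away from zero and the zero estimator gives (5). In all other cases, (5) follows from Proposition 1 and Lemma 3, with $\Pi$ the identity. For (6), take $\epsilon^2$ equal to its right side and $M\asymp\epsilon^{-1/s}$. Then $M\preceq n^{1/(2s+1)}$, so the extra condition at $\gamma=1/2$ holds for large $n$. ∎

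**Proof of Theorem 2:** We use polynomial character sums, a standard source of nearly orthogonal vectors (see, e.g., Nelson and Temlyakov (2011)).

*The basis.* Fix an integer $q\ge1+(4s+1)/\gamma$. For each $\ell$ with $2^\ell>\max(q,20)$, choose a prime $p_\ell\in(2^\ell,2^{\ell+1})$. The digits of a mixed radix expansion give maps $Z_\ell:[0,1]\to\mathbb F_{p_\ell}^q$ such that the $Z_\ell(X_1)$ are independent and uniform. With $z=Z_\ell(x)$, define
$$\phi_{\ell t}(x)=\sqrt2\cos\big(2\pi(z_1t+z_2t^2+\dots+z_qt^q)/p_\ell\big),\qquad1\le t<p_\ell .$$
The vectors $(t,\dots,t^q)$ are distinct and nonzero. No two of them sum to zero, since the first two coordinates would then give $2t^2=0$. Hence the $\phi_{\ell t}$ are orthonormal and have mean zero.

Put $K_\ell(x,y)=\sum_t\phi_{\ell t}(x)\phi_{\ell t}(y)$, so that $K_\ell(x,x)\le2p_\ell$. Weil (1948) proved that
$$\Big|\sum_{t\in\mathbb F_p}e^{2\pi iP(t)/p}\Big|\le(\deg P-1)\sqrt p$$
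for every polynomial $P$ over $\mathbb F_p$ with $1\le\deg P<p$. Apply this to the two polynomials with coefficient vectors $Z_\ell(x)\pm Z_\ell(y)$. It gives
$$|K_\ell(x,y)|\le2q\sqrt{p_\ell}\quad\text{unless }Z_\ell(x)=\pm Z_\ell(y). \tag{10}$$

*The class.* Let $\mathcal U$ consist of the functions $\theta_0+\sum_\ell u_\ell$, where $|\theta_0|\le1$, each $u_\ell$ lies in the span of $(\phi_{\ell t})_t$, and
$$\|u_\ell\|\le p_\ell^{-s},\qquad\|u_\ell\|_\infty\le2p_\ell^{-s}\sqrt{(q+1)\log p_\ell}.$$
This class is convex and satisfies A1 and A3.

Put $\beta_\ell=c\,p_\ell^{-s-1/2}$, with $0<c\le1$ to be chosen. For random signs $\omega_t$, Hoeffding's inequality and a union bound over the $p_\ell^q$ values of $Z_\ell$ give
$$P\Big(\beta_\ell\sum_t\omega_t\phi_{\ell t}\notin\mathcal U\Big)\le2/p_\ell\le0.1. \tag{11}$$
Greedy packing of the admissible sign vectors yields exponentially many, in $p_\ell$, at mutual Hamming distance at least $p_\ell/8$. So $M_2(\epsilon)\succeq\epsilon^{-1/s}$.

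Conversely, choose $m$ with $2^{-ms}\asymp\epsilon$. Discard the levels above $m$, cover the constant to accuracy $\epsilon$, and cover level $\ell\le m$ to accuracy $2^{\ell-m}\epsilon$. The volume bound gives an $O(\epsilon)$-net whose log-cardinality is of order at most
$$\sum_{\ell\le m}2^\ell(1+m-\ell)\asymp\epsilon^{-1/s}.$$
Thus $M_2(\epsilon)\asymp\epsilon^{-1/s}$, and A2 holds.

*The errors.* Put $n_\ell=p_\ell^{(4s+1)/(2\gamma)}$, so that $\beta_\ell^2\sqrt{p_\ell}=c^2n_\ell^{-\gamma}$. Let $\chi_{\ell i}$ be the indicator that $i\le n_\ell$ and that $Z_\ell(X_i)\ne\pm Z_\ell(X_j)$ for all $j<i$. With independent standard normal variables $\zeta_i$ and $\xi_{\ell t}$, independent of the design, set
$$\varepsilon_i=2^{-1/2}\zeta_i+\sum_\ell\chi_{\ell i}\,\beta_\ell\sum_t\xi_{\ell t}\phi_{\ell t}(X_i).$$
Then $\Omega_{ii}\le1/2+2c^2\sum_\ell p_\ell^{-2s}$. For $j<i$, (10) gives
$$|\Omega_{ij}|\le2qc^2\sum_{\ell:\,n_\ell\ge i}n_\ell^{-\gamma}\le Cc^2i^{-\gamma}.$$
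Since $1+i-j\le i$, condition (3) holds for small $c$.

*The risks.* Given $n$, take the first $\ell$ with $n_\ell\ge n$. Then $n_\ell\asymp n$. The probability that $\chi_{\ell i}=0$ for some $i\le n$ is at most $n^2p_\ell^{-q}\le1/p_\ell$. Outside that event, $\Omega\ge\beta_\ell^2K_\ell[X]$. By (11) and Lemma 4,
$$R_0\succeq p_\ell\beta_\ell^2\asymp n^{-4s\gamma/(4s+1)}.$$
The data can also be generated from observations with i.i.d. $N(0,1/2)$ errors by adding simulated noise. Therefore $R_0\succeq n^{-2s/(2s+1)}$. Theorem 1 supplies the matching upper bound on $R$. Finally, the sample mean gives
$$r_n\le L^2/n+n^{-2}\sum_{i,j}(1+|i-j|)^{-\gamma}\preceq n^{-\gamma}.\qquad∎$$

**Proof of Theorem 3:** Put $K_N(x,y)=\sum_{j\le N}\phi_j(x)\phi_j(y)$ and $\hat\theta_j=n^{-1}\sum_iY_i\phi_j(X_i)$. We take $n$ large throughout.

*Upper bound for the cosine class.* Since $s>1/2$, the sum $\sum_j|\theta_j|$ is bounded over the class. Hence the functions and all their tails are uniformly bounded. Put
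$$\epsilon=n^{-\nu/2},\qquad N=\lceil n^{1-\nu}\rceil,\qquad k=\big\lceil\min(n^{1-\nu},n^{2(\gamma-\nu)})\big\rceil .$$
The first and third entries of (7) give, respectively,
$$s(1-\nu)\ge\nu/2,\qquad a(1-\nu)+2b(\gamma-\nu)\ge\nu/2. \tag{12}$$
Together they imply $N^{-a}k^{-b}\le\epsilon$.

Estimate the first $N$ coefficients by $\hat\theta_j$. By Lemma 5, this costs $O(n^{-\nu})$.

The remaining coefficients have $\ell_p$ norm at most $N^{-a}$. Discarding those with index above $\epsilon^{-1/a}$ costs at most $\epsilon$ in $\ell_2$. Keeping only the $k$ largest of the rest costs at most $N^{-a}k^{-b}\le\epsilon$. After rounding these, we see that the class of tails has an $O(\epsilon)$-net of log-cardinality $O(k\log n)$.

Apply Lemma 3, with $\Pi$ the projection on the indices above $N$, and Proposition 1. The risk for the tail is of order at most
$$\epsilon^2+\frac{k\log n}n+\frac{\sqrt{k\log n}}{n^{\gamma}}\preceq n^{-\nu}\log n .$$

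*Lower bounds common to both classes.* Both bases satisfy $K_N(x,x)\le2N$. The matrix Chernoff bound (Tropp (2012), Theorem 1.1) applies to a sum of independent nonnegative definite $N\times N$ matrices of norm at most $B$. If the sum has expectation $nI$, its norm exceeds $2n$ with probability at most $N(e/4)^{n/B}$. Applying it to the outer products of the vectors $(\phi_j(X_i))_{j\le N}$, we get
$$P\big(K_N[X]\le2nI\big)\to1\quad\text{if }N\preceq n^{1-\delta}\text{ for some }\delta>0. \tag{13}$$

Take $\Omega=I$, $\beta^2=1/(2n)$ and $N=\lfloor n^{1/(2s+1)}\rfloor$. Since $\beta N^{a+1/p}\le1$, all functions $\beta\sum_{j\le N}\pm\phi_j$ belong to the class. Lemma 4 gives the lower rate $n^{-2s/(2s+1)}$.

Next take $\Omega=n^{-\gamma}\mathbf 1\mathbf 1'$, where $\mathbf 1$ is the vector of ones. Lemma 4 with the single function $\phi_1=1$ gives the lower rate $n^{-\gamma}$.

*The third lower bound.* Suppose that the third entry of (7) is strictly the smallest. Put $N=\lceil n^{1-\nu}\rceil$ and $k=n^{2(\gamma-\nu)}$, a positive power of $n$. In (12) the first inequality is now strict and the second is an equality. Hence $k<N$ and $N^ak^b\asymp n^{\nu/2}$.

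Form $\Gamma\subset\{1,\dots,N\}$ by including each index independently with probability $k/N$. Put
$$K_\Gamma(x,y)=\sum_{j\in\Gamma}\phi_j(x)\phi_j(y),\qquad Q=K_\Gamma-(k/N)K_N .$$
At each point, $Q$ is a sum of independent centered variables bounded by 2, with total variance at most $4k$. Its Lipschitz constant is $O(N^2)$. Bernstein's inequality on a grid of mesh $n^{-3}$ shows that we can fix $\Gamma$ with
$$k/2\le|\Gamma|\le2k,\qquad\sup|Q|\le C\sqrt{k\log n}.$$

Let $\beta^2=c\,n^{-\gamma}/\sqrt{k\log n}$, so that $k\beta^2=c\,n^{-\nu}/\sqrt{\log n}$. On the event in (13), set $\Omega=\frac12I+\beta^2Q[X]$. Elsewhere set $\Omega=\frac12I$. For small $c$ we have $\beta^2|Q|\le n^{-\gamma}/2$, so (3) holds. On the event in (13),
$$\Omega-\beta^2K_\Gamma[X]\ge\Big(\frac12-\frac{2nk\beta^2}N\Big)I\ge0 .$$
In particular, $\Omega$ is a covariance matrix.

All functions $\beta\sum_{j\in\Gamma}\pm\phi_j$ lie in the class for small $c$, because
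$$\beta N^a(2k)^{1/p}=2^{1/p}\sqrt{k\beta^2}\,N^ak^b\le C\sqrt c .$$
Lemma 4 gives the lower rate $n^{-\nu}/\sqrt{\log n}$.

*Upper bound for the Haar class.* The class is bounded by some $L$, because $|\theta_j|\le j^{-a}$ and $a>1/2$. Let $N\asymp n^{1-\gamma}$ be a power of two. By Lemma 5, estimating the first $N$ coefficients by $\hat\theta_j$ costs $O(n^{-\gamma})$. Discarding the indices above $n$ costs at most $n^{-2a}\le1/n$.

For $N<j\le n$, the function $\phi_j$ is supported on an interval $I_j$ with $1/n\le|I_j|\le1/N$, on which $\phi_j^2=1/|I_j|$. By Bernstein's inequality, outside an event of probability $O(1/n)$, all such $j$ and all $i$ satisfy
$$\#\{l:X_l\in I_j\}\le Cn|I_j|\log n,\qquad\sum_l(1+|i-l|)^{-\gamma}1\{X_l\in I_j\}\le C\log n .$$
Here we used that the second sum has mean $O(n^{1-\gamma}/N)=O(1)$. By (3), the conditional variance of $n^{-1}\sum_i\varepsilon_i\phi_j(X_i)$ is then at most $C\log^2n/n$.

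Use the normal tail bound for this term and Bernstein's inequality for $n^{-1}\sum_iu(X_i)\phi_j(X_i)$. With probability $1-O(1/n)$,
$$\max_{N<j\le n}|\hat\theta_j-\theta_j|\le\lambda:=Cn^{-1/2}\log^{3/2}n .$$
On this event, soft thresholding at $\lambda$ has squared error at most
$$\sum_j\min(\theta_j^2,4\lambda^2)\le4J\lambda^2+(2\lambda)^{2-p}J^{-ap}$$
for every integer $J\ge1$. With $J\asymp\lambda^{-2/(2s+1)}$, this is $O(\lambda^{4s/(2s+1)})$. Clipping the final estimator to $[-L,L]$ bounds the contribution of the exceptional event by $O(1/n)$. ∎

**Proof of Theorem 4:** The upper bound follows from Proposition 1 and Lemma 3. Both $I$ and $n^{-\gamma}\mathbf 1\mathbf 1'$ belong to $\mathcal P_\gamma$. The first gives the lower rate $\epsilon_n^2$. The second gives $n^{-\gamma}$, by Lemma 4 with $k=1$, $\phi_1=1$ and $u_*$ a constant interior to the interval in A3. ∎

### 5.1 Proofs of the technical lemmas

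The first lemma is standard symmetrization followed by the contraction principle of Ledoux and Talagrand (1991), in the form with offsets given by Meir and Zhang (2003).

**Lemma 1:** *Let $\rho$ range over a finite set, let $g_{i\rho}$ be bounded functions and let $c_\rho$ be constants. Put $V_{i\rho}=H_i(X_i,g_{i\rho}(X_i))$, where $H_i(x,\cdot)$ is $t_i$-Lipschitz and vanishes at zero. Then*
$$E\max_\rho\Big\{\sum_i(V_{i\rho}-EV_{i\rho})-c_\rho\Big\}\le E\max_\rho\Big\{2\sum_i\eta_it_ig_{i\rho}(X_i)-c_\rho\Big\}.$$

**Proof:** Introduce an independent copy of the sample and give half of $c_\rho$ to each copy. Symmetrization bounds the left side by $E\max_\rho\{2\sum_i\eta_iV_{i\rho}-c_\rho\}$. For a $t$-Lipschitz function $H$ and arbitrary numbers $A_\rho,z_\rho$,
$$\max_{\rho,\rho'}\{A_\rho+A_{\rho'}+H(z_\rho)-H(z_{\rho'})\}\le\max_{\rho,\rho'}\{A_\rho+A_{\rho'}+t(z_\rho-z_{\rho'})\},$$
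because $\rho$ and $\rho'$ may be exchanged. Use this while averaging over one sign at a time. ∎

**Lemma 2:** *Let $\mathcal F$ and $M$ be as in Section 4.1. For constants $t_i\ge0$ and $\alpha>0$, put $T^2=\alpha^2n^{-1}\sum_i\cosh(t_i/\alpha)$. Then*
$$E\max_f\Big\{2\sum_i\eta_it_if(X_i)-\kappa(n\|f\|^2+M)\Big\}\le5T^2M/\kappa .$$

**Proof:** Define $\lambda$ by $1/\lambda=4T^2/\kappa+2T$. Since $T\ge\alpha$, we have $2\lambda\alpha\le1$. The power series of $\cosh$ gives
$$\cosh(2\lambda t_if)-1\le4\lambda^2\alpha^2f^2\cosh(t_i/\alpha).$$
Hence
$$\log E\exp\Big(2\lambda\sum_i\eta_it_if(X_i)\Big)\le4\lambda^2T^2n\|f\|^2\le\lambda\kappa n\|f\|^2 .$$
By Jensen's inequality, the expected maximum is at most $M/\lambda-\kappa M$. The result follows from $2T-\kappa\le T^2/\kappa$. ∎

**Lemma 3:** *Let $\Pi$ be an orthogonal projection in $L_2(h)$. Let $G$ be a finite set in its range, and let $M\ge\max(1,\log|G|)$. Suppose that $u$ and all members of $G$ are bounded by $L$, and that $\|v_*-\Pi u\|\le\epsilon$ for some $v_*\in G$. Let $\hat v$ minimize*
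$$\|v\|^2-\frac2n\sum_iY_iv(X_i)$$
*over $G$. Then, with $S$ computed for $\mathcal F=\{(v-v_*)/(2L):v\in G\}$,*
$$E\|\hat v-\Pi u\|^2\le3\epsilon^2+C\big(L^2M+S(\varepsilon)^2\big)/n .$$

**Proof:** Put $\hat f=(\hat v-v_*)/(2L)$. Comparing the criterion at $\hat v$ and at $v_*$ gives
$$\|\hat v-\Pi u\|^2\le\epsilon^2+\frac{4L}n\sum_i\Big(\varepsilon_i\hat f(X_i)+u(X_i)\hat f(X_i)-\langle u,\hat f\rangle\Big).$$
Bound the part containing $\varepsilon$ by the definition of $S$. For the rest, use Lemma 1 with $H_i(x,z)=u(x)z$, and then Lemma 2 with $t_i=\alpha=L$. The expectation of the sum is at most
$$2\kappa\big(nE\|\hat f\|^2+M\big)+\big(S(\varepsilon)^2+8L^2M\big)/\kappa .$$
Since $\|\hat f\|^2\le(\|\hat v-\Pi u\|^2+\epsilon^2)/(2L^2)$, the choice $\kappa=L/8$ gives the result. ∎

The next lemma is a form of Assouad's argument.

**Lemma 4:** *Let $\phi_1,\dots,\phi_k$ be orthonormal, and put $K(x,y)=\sum_t\phi_t(x)\phi_t(y)$. Suppose that $\Omega\ge\beta^2K[X]$ with probability at least $1/2$. Suppose also that $u_\omega=u_*+\beta\sum_t\omega_t\phi_t$ belongs to $\mathcal U$ for at least nine tenths of the sign vectors $\omega$. Then $R(\mathcal U;\Omega;n)\ge k\beta^2/40$. If the $\phi_t$ have mean zero, the same bound holds for $R_0$.*

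**Proof:** Take $\omega$ uniform, and condition on a design for which $\Omega\ge\beta^2K[X]$. The responses have the law of
$$u_*(X_i)+\beta\sum_t(\omega_t+\xi_t)\phi_t(X_i)+e_i,$$
where $\xi$ is standard normal and $e$ is an independent normal vector with covariance $\Omega-\beta^2K[X]$. They can therefore be generated from $\omega+\xi$. So any guess of $\omega_t$ is wrong with probability at least $P(\xi_t>1)>0.15$. With probability at least $0.05$, it is wrong and $u_\omega\in\mathcal U$.

Guess $\omega_t$ by the sign of $\langle\hat u-u_*,\phi_t\rangle$. Each wrong guess contributes at least $\beta^2$ to the loss. Sum over $t$ and average over the design. Centering does not affect the coefficients if the $\phi_t$ have mean zero, which gives the last statement. ∎

**Lemma 5:** *Assume (3), $|u|\le L$ and a uniform design on $[0,1]$. Let $\phi_1,\dots,\phi_N$ be the first $N$ cosine functions, or an orthonormal basis of the piecewise polynomials of a fixed degree on equal intervals. Then, with $\theta_j=\langle u,\phi_j\rangle$,*
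$$E\sum_{j\le N}(\hat\theta_j-\theta_j)^2\le C(N/n+n^{-\gamma}).$$

**Proof:** The left side is at most $L^2N/n+n^{-2}E\,\mathrm{Tr}(\Omega K_N[X])$. Suppose that $\bar K-K_N$ is a nonnegative definite kernel, with $\bar K(x,x)\le CN$ and $E|\bar K(X_1,X_2)|\le C$. Since $\Omega\ge0$,
$$E\,\mathrm{Tr}(\Omega K_N[X])\le\sum_{i,j}(1+|i-j|)^{-\gamma}E|\bar K(X_i,X_j)|\le C(nN+n^{2-\gamma}).$$

For piecewise polynomials, take $\bar K=K_N$. This kernel is $O(N)$ and vanishes unless its arguments lie in the same interval. For cosines, take
$$\bar K(x,y)=2\sum_{j\le2N}\Big(1-\frac{j-1}{2N}\Big)\phi_j(x)\phi_j(y).$$
Its weights are at least 1 for $j\le N$. It is the sum of two Fejér kernels, evaluated at $\pi(x-y)$ and $\pi(x+y)$. Hence it is nonnegative, and $E|\bar K(X_1,X_2)|=2$. ∎
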